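\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\yd}{y^\delta}
\newcommand{\xd}{x^\dagger}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}

\title{Regularization by aggregation in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aggregation method minimizes the residual of a linear ill-posed equation over the span of several Tikhonov solutions. Its regularization theory, like that of conjugate gradients, has relied on orthogonal polynomials and hence on a Hilbert space norm. We show that orthogonality is not needed. Consider solutions of Tikhonov or Lavrentiev type in arbitrary Banach spaces that obey the usual stability bounds and a Kreiss resolvent condition in the right half-plane. Then aggregation, stopped by the discrepancy principle, attains up to a constant the best error bound of the iterated method of any fixed order. It suffices that the parameters fall at most geometrically and that the discrepancy factor exceeds the bound of the residual operators. Examples include data fitting in $L^1$ and $L^\infty$ and mildly ill-posed problems with white noise. The same estimate proves a conjecture of Kindermann on the admissible parameters. If the resolvent bound holds only in a sector of half-angle $\vartheta<\pi/2$, the aggregation of Lavrentiev solutions with geometric parameters loses at most a factor $|\log\delta|^{2-4\vartheta/\pi}$ at noise level $\delta$, and this exponent cannot be lowered.
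\end{abstract}

\section{Introduction}
Let $A:X\to Y$ be a bounded linear operator between Banach spaces, and suppose that $\xd$ is to be recovered from
\begin{equation}\label{main}
 Ax=\yd,\qquad \|\yd-A\xd\|\le\delta .
\end{equation}
Given a second bounded operator $B:Y\to X$, one obtains regularized solutions from
\begin{equation}\label{tik}
 x_\alpha^\delta:=B(AB+\alpha)^{-1}\yd,\qquad \alpha>0 .
\end{equation}
This is Tikhonov's method for $B=A^*$ and Lavrentiev's method for $B=I$. The search for a good $\alpha$ produces several such solutions. The \emph{aggregation method} \cite{CPX,KZ} returns the linear combination of $x_{\alpha_1}^\delta,\dots,x_{\alpha_n}^\delta$ with the smallest residual. It is a rational Krylov method, and it depends nonlinearly on the data.

For $B=A^*$ in Hilbert spaces, Kindermann \cite{Ki} proved that aggregation and its recursive variant RatCG are of optimal order with the discrepancy principle, provided that $\alpha_j\ge c_0>0$. He conjectured that $\alpha_j\ge c_0\delta^{1/(\mu+1/2)}$ is enough when $\xd$ lies in the range of $(A^*A)^\mu$.

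As a postprocessing step, aggregation makes sense far outside this setting. It is a convex problem in $n$ unknowns for any family \eqref{tik} and any data norm, so the norm can be chosen to suit the noise. The coefficients are unconstrained, however, and nearly dependent solutions may combine to an element that is large but has a small image. In Hilbert spaces this is ruled out by locating the zeros of orthogonal polynomials. In other norms the zeros need not even be real. We therefore ask:
\begin{itemize}
\item Does aggregation regularize without an inner product?
\item Which property of the family $x_\alpha^\delta$ is responsible for this?
\item How much accuracy can be lost when that property fails?
\end{itemize}

The answers depend on the stability of \eqref{tik} for \emph{complex} $\alpha$, although only real parameters are used. We assume the standard bounds \eqref{stab} for $\alpha>0$, with noise amplification $\alpha^{-s}$, and a discrepancy factor larger than the bound of the residual operators. Our main result, Theorem~\ref{thm:main}, states that under the Kreiss condition $\|(AB+\alpha)^{-1}\|\le M/\re\alpha$ for $\re\alpha>0$, the stopped aggregate $x_*$ satisfies
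\begin{equation}\label{introest}
 \|x_*-\xd\|\le C_l\inf_{0<\beta\le1}\Big(\|\beta^l(BA+\beta)^{-l}\xd\|+\delta\beta^{-s}\Big)
 \qquad\text{for every } l\ge1,
\end{equation}
if the parameters fall at most geometrically. The right-hand side is the error bound of the $l$ times iterated method at its best parameter $\beta\le1$. Nothing is required of the geometry of $X$ or $Y$. A version of \eqref{introest} for arbitrary parameters contains Kindermann's conjecture (Corollary~\ref{cor:rates}). A suitable non-Hilbert data norm gives the minimax rate under white noise for singular values of order $j^{-p}$, $p>1/2$, without knowledge of the smoothness (Corollary~\ref{cor:white}).

If stability holds only for $|\arg\alpha|\le\vartheta<\pi/2$, then aggregating $n$ solutions costs at most an additional factor $n^{s(2-4\vartheta/\pi)}$. For geometric parameters, $n=O(|\log\delta|)$. Theorem~\ref{thm:sharp} shows that the resulting power of the logarithm is the best possible for every $\vartheta$ and $s$. Stability on the positive axis always extends to some sector, so the bounds \eqref{stab} alone limit the loss for geometric parameters to $|\log\delta|^{2s}$.

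Our main tool is duality. Before the method stops, a linear functional separates $\yd$ from the image of the search space. Applied to the path $Ax_\alpha^\delta$, it gives a holomorphic function of $\alpha$ that is small wherever the next residual function is large at $-\alpha$. Reflecting this function in a vertical line produces a multiplier that controls the residual function near the spectrum. The reflection explains why a half-plane is the threshold. It is in the spirit of Krein's theorem on entire functions of bounded type in two half-planes \cite{Levin}.

As to earlier work, the regularizing property of conjugate gradients is due to Nemirovskii \cite{Nem}; see also \cite{Hanke}. Grimm \cite{Grimm} treated one repeated pole, and \cite{Ki}, which is the closest to this paper, treats variable poles. These results concern selfadjoint operators in Hilbert spaces. Calvetti, Lewis, and Reichel \cite{CLR} showed that GMRES regularizes if it terminates finitely for exact data. In Banach spaces, Plato \cite{Plato} analyzed the discrepancy principle for \emph{linear} methods such as the iterated Lavrentiev method, and our treatment of the linear comparison method is of that kind. Caruso \cite{Caruso} studies Krylov solvability in Banach spaces. For conjugate gradients with statistical noise, see \cite{BM,HR}. We know of no earlier error bound of optimal order for residual minimization over polynomial or rational Krylov spaces in general Banach norms.

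\section{Preliminaries}
We use the abbreviations
\[
 S:=AB,\qquad T:=BA,\qquad G_\alpha:=B(S+\alpha)^{-1},\qquad E_\alpha:=\alpha(S+\alpha)^{-1},
\]
so that $x_\alpha^\delta=G_\alpha\yd$ and $\yd-Ax_\alpha^\delta=E_\alpha\yd$. Throughout, $\delta>0$, the operator $S+\alpha$ is invertible for $\alpha>0$, and there are $M_0,L\ge1$ and $s\in(0,1]$ such that for all $\alpha>0$
\begin{equation}\label{stab}
 \|E_\alpha\|\le M_0,\qquad \|G_\alpha A\|\le L,\qquad
 \|G_\alpha\|\le L\alpha^{-s},\qquad \|E_\alpha A\|\le L\alpha^{s}.
\end{equation}
In addition, we impose one of the following conditions, where the existence of the inverse is part of the assumption:
\begin{align}
 \|(S+\alpha)^{-1}\|&\le M/\re\alpha &&\text{for } \re\alpha>0, \tag{K}\label{K}\\
 \|(S+\alpha)^{-1}\|&\le M/|\alpha| &&\text{for } \alpha\ne0,\ |\arg\alpha|\le\vartheta,
 \quad\text{where } 0<\vartheta<\tfrac\pi2. \tag{S}\label{S}
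\end{align}
We put
\begin{equation}\label{defb}
 b:=0\quad\text{under \eqref{K}},\qquad b:=2-\frac{4\vartheta}{\pi}\quad\text{under \eqref{S}}.
\end{equation}
By the Neumann series, a bound $\|E_\alpha\|\le M$ on a ray implies the bound $2M$ on all rays within an angle $1/(2M)$ of it. Thus \eqref{stab} always implies \eqref{S} with $\vartheta=1/(2M_0)$.

We work with complex spaces. Real spaces are complexified with the norm $\|u+iv\|=\sup_t\|u\cos t+v\sin t\|$. This changes neither the norms of real operators nor the minimal residuals defined below.

\begin{example}\label{ex:hilbert}
For $B=A^*$ in Hilbert spaces, \eqref{stab} and \eqref{K} hold with $s=\frac12$ and $M_0=M=L=1$.
\end{example}

\begin{example}
For $X=Y$ and $B=I$, the first bound in \eqref{stab} implies the others with $s=1$. Condition \eqref{K} holds if $A$ is accretive or, more generally, if $e^{-tA}$ is bounded for $t\ge0$. It also holds, with $M=2$, for the integration operator on $C[0,1]$ and on $L^p(0,1)$, $1\le p\le\infty$, because
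\[
 [(A+\alpha)^{-1}y](t)=\frac{y(t)}{\alpha}-\frac1{\alpha^2}\int_0^te^{-(t-u)/\alpha}y(u)\,du .
\]
\end{example}

\begin{example}
Let $A=B=(I-\Delta)^{-1}$ on $L^p(\mathbb R^d)$, $1\le p\le\infty$. Then \eqref{tik} is the ordinary Tikhonov formula, but residuals and errors are measured in $L^p$. The standard bound $\|(A+z)^{-1}\|\le C/|z|$ for $|\arg z|\le3\pi/4$ and the factorization $S+\alpha=(A+i\sqrt\alpha)(A-i\sqrt\alpha)$ give \eqref{stab} with $s=\frac12$, and \eqref{K}.
\end{example}

\subsection{Representation}
Let $\alpha_1,\alpha_2,\ldots\in(0,\infty]$, with repetitions allowed. Let $\PS^n$ denote the polynomials of degree at most $n$, with $\PS^{-1}=\{0\}$, and set
\[
 Q_n(z):=\prod_{j=1}^n\Big(1+\frac z{\alpha_j}\Big),\qquad
 \RS^n:=\big\{Bp(S)Q_n(S)^{-1}\yd : p\in\PS^{n-1}\big\}.
\]
These spaces increase with $n$. For distinct finite parameters, partial fractions show that $\RS^n$ is the span of $x_{\alpha_1}^\delta,\dots,x_{\alpha_n}^\delta$. The sequence $\infty,\alpha_1,\infty,\alpha_2,\dots$ gives the spaces of RatCG \cite{KZ,Ki}, and $\alpha_j\equiv\infty$ gives polynomial Krylov spaces.

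An element $x\in\RS^n$, represented by $p$, has the \emph{residual function} $R:=1-zp/Q_n$. It satisfies $R(0)=1$, $RQ_n\in\PS^n$, and
\begin{equation}\label{rep}
 x=B\,\frac{1-R}{z}(S)\,\yd,\qquad \yd-Ax=R(S)\yd .
\end{equation}

\begin{definition}\label{def:stop}
Let $\rho_n:=\min_{x\in\RS^n}\|\yd-Ax\|$ and fix $\tau>M_0$. The stopping index $n_*$ is the first $n\ge0$ with $\rho_n<\tau\delta$. A \emph{stopped aggregate} is any $x_*\in\RS^{n_*}$ with $\|\yd-Ax_*\|\le\tau\delta$.
\end{definition}
Every minimizer of the residual over $\RS^{n_*}$ is a stopped aggregate. The minimizer need not be unique, and it need not be computed exactly.

\subsection{Results for the iterated method}
Fix an integer $l\ge1$, let $m:=l+1$, and let $\kappa\ge2$. We call positive numbers $a_1,\dots,a_m$ \emph{separated} if $a_{i+1}\le a_i/\kappa$ for all $i<m$. The iterated method with these parameters (cf.~\cite{HG}) has the residual function
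\begin{equation}\label{phi}
 \phi(z):=\prod_{i=1}^m\frac{a_i}{z+a_i}=\sum_{i=1}^m\lambda_i\frac{a_i}{z+a_i},
 \qquad \lambda_i=\prod_{j\ne i}\Big(1-\frac{a_i}{a_j}\Big)^{-1},
\end{equation}
and its result is
\[
 \bar x:=\sum_{i=1}^m\lambda_ix_{a_i}^\delta=B\,\frac{1-\phi}{z}(S)\,\yd .
\]
The factors of $\lambda_i$ have modulus at most $(1-1/\kappa)^{-1}$ for $j<i$ and at most $\kappa^{-1}(1-1/\kappa)^{-1}$ for $j>i$. Hence
\begin{equation}\label{Lam}
 \sum_i\lambda_i=1,\qquad
 \sum_i|\lambda_i|\le\Lambda:=\Big(1-\frac1\kappa\Big)^{-l}\Big(1+\frac l\kappa\Big),
\end{equation}
and $\Lambda\to1$ as $\kappa\to\infty$. For the particular parameters $a_i=\kappa^{1-i}t$ we write $\phi_t$ and $\bar x_t$.

The operator $\tilde E_\alpha:=\alpha(T+\alpha)^{-1}=I-G_\alpha A$ has norm at most $1+L$, and $E_\alpha A=A\tilde E_\alpha$. We measure the smoothness of $\xd$ by
\[
 \omega_l(\beta):=\|\tilde E_\beta^{\,l}\xd\|,
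\]
the approximation error of the $l$ times iterated method. It is standard that $\omega_l(\beta)\to0$ as $\beta\to0$ if $\xd\in\overline{\operatorname{ran}T}$, and that $\|T^\theta\tilde E_\beta\|\le C\beta^\theta$ for $0<\theta\le1$ by the moment inequality \cite{Haase}. Therefore
\begin{equation}\label{source}
 \xd=T^\mu w,\quad 0<\mu\le l\qquad\Longrightarrow\qquad \omega_l(\beta)\le C\beta^\mu\|w\| .
\end{equation}

\begin{lemma}\label{lem:iter}
If $a_1,\dots,a_m$ are separated and $a_1\le\beta_0$, then, with $C_0:=(1+L)^m$,
\begin{align}
 \|\phi(S)\yd\|&\le\Lambda M_0\delta+C_0\,a_1^s\,\omega_l(\beta_0),\label{iterres}\\
 \|\bar x-\xd\|&\le\Lambda L\,\delta a_m^{-s}+C_0\,\omega_l(\beta_0).\label{itererr}
\end{align}
\end{lemma}
\begin{proof}
For $a\le\beta_0$ we have $\tilde E_a=\big(\frac a{\beta_0}+(1-\frac a{\beta_0})\tilde E_a\big)\tilde E_{\beta_0}$. Hence $v:=\tilde E_{a_2}\cdots\tilde E_{a_m}\xd$ satisfies $\|v\|\le(1+L)^l\omega_l(\beta_0)$. With $\xi:=\yd-A\xd$,
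\[
 \phi(S)\yd=\sum_i\lambda_iE_{a_i}\xi+E_{a_1}Av,\qquad
 \bar x-\xd=\sum_i\lambda_iG_{a_i}\xi-\tilde E_{a_1}v .
\]
Now use \eqref{stab} and \eqref{Lam}.
\end{proof}

\section{Estimates for the residual functions}\label{sec:res}
In this section we compare an aggregate with the iterated method. The exact solution plays no role here. Let $n\ge1$, $x\in\RS^n$, $\eta\in(0,1)$, and $\beta,d\in(0,\infty)$, and assume that
\begin{equation}\label{H}
\begin{gathered}
 \beta\le\min_{j\le n}\alpha_j,\qquad \|\yd-Ax\|\le d\le\rho_{n-1},\\
 \|\phi_t(S)\yd\|\le(1-\eta)d\quad\text{for } 0<t\le\beta .
\end{gathered}
\end{equation}
The positive constants $C,c$ in this section depend only on $M,m,\kappa,\eta$ and, under \eqref{S}, on $\vartheta$. In particular, they are independent of $n$ and of the $\alpha_j$.

Replacing $B,\alpha_j,\yd,x$ by $B/\beta,\alpha_j/\beta,\yd/d,x/d$ preserves the spaces $\RS^n$ and the constant $M$, and it turns $G_\alpha$ into $G_{\alpha\beta}$. In the lemmata below we may therefore assume that $\beta=d=1$. We write $\phi=\phi_1$ and $a_i=\kappa^{1-i}$, and we let $R$ be the residual function of $x$ and $r:=R(S)\yd$.

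\subsection{The separating functional}
\begin{lemma}\label{lem:g}
There are $a\in\{a_1,\dots,a_m\}$ and a function $g$, holomorphic on the set of all $\alpha\neq0$ for which $S+\alpha$ is invertible, such that $g(a)=1$ and
\begin{align}
 |g(\alpha)|&\le C(1+|\alpha|)^m\big(1+\|E_\alpha\|\big),\label{g1}\\
 |g(\alpha)R(-\alpha)|&\le C\Big(1+\|E_\alpha\|+\frac1{|1-\alpha/\alpha_n|}\Big),
 \qquad \alpha\notin\{\alpha_1,\dots,\alpha_n\}.\label{g2}
\end{align}
\end{lemma}
\begin{proof}
The distance of $\yd$ from $A\RS^{n-1}$ is $\rho_{n-1}\ge1$. By the Hahn--Banach theorem, there is an $h\in Y^*$ with $\|h\|\le1$ and $h(\yd)=1$ that vanishes on $A\RS^{n-1}$. If $uQ_{n-1}\in\PS^{n-1}$, then $u-u(0)=zp/Q_{n-1}$ with $p\in\PS^{n-2}$, and so
\begin{equation}\label{repro}
 h\big(u(S)\yd\big)=u(0).
\end{equation}
Define
\[
 f(\alpha):=h\big(S(S+\alpha)^{-1}\yd\big)=1-h(E_\alpha\yd).
\]

Let $t:=\alpha/\alpha_n$. We may apply \eqref{repro} to
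\[
 u(z)=\alpha\Big(1+\frac z{\alpha_n}\Big)\frac{R(z)-R(-\alpha)}{z+\alpha}
 =\Big(t+(1-t)\frac{\alpha}{z+\alpha}\Big)\big(R(z)-R(-\alpha)\big),
\]
because $(R-R(-\alpha))Q_n$ belongs to $\PS^n$ and vanishes at $-\alpha$. This gives
\[
 t\,h(r)+(1-t)h(E_\alpha r)-R(-\alpha)\big(1-(1-t)f(\alpha)\big)=1-R(-\alpha),
\]
that is,
\begin{equation}\label{key}
 f(\alpha)R(-\alpha)=\frac{1-h(r)}{1-\alpha/\alpha_n}+h(r)-h(E_\alpha r).
\end{equation}

Next, \eqref{phi} yields $\sum_i\lambda_if(a_i)=1-h(\phi(S)\yd)$, which has modulus at least $\eta$ by \eqref{H}. Let $a$ be a point $a_i$ at which $|f(a_i)|$ is largest. Then $|f(a)|\ge\eta/\Lambda$. Put $g:=f/f(a)$. Since $\|r\|\le1$, identity \eqref{key} implies \eqref{g2}.

Finally, let $\ell_i\in\PS^{m-1}$ be the Lagrange polynomials for the points $a_i$. Then
\[
 \frac1{z+\alpha}\Big(1-\phi(z)\prod_{i=1}^m\Big(1-\frac\alpha{a_i}\Big)\Big)
 =\sum_{i=1}^m\frac{\ell_i(\alpha)}{z+a_i},
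\]
since both sides are polynomials in $\alpha$ of degree less than $m$ that agree at the $a_i$. Multiply by $z$, substitute $S$ for $z$, apply the result to $\yd$, and evaluate $h$. We obtain
\[
 f(\alpha)=\sum_{i=1}^m\ell_i(\alpha)f(a_i)
 +\prod_{i=1}^m\Big(1-\frac\alpha{a_i}\Big)\,h\big((I-E_\alpha)\phi(S)\yd\big).
\]
Division by $f(a)$ gives \eqref{g1}.
\end{proof}

\subsection{A multiplier in the half-plane}
Set $\epsilon:=n^{-b}$, so that $\epsilon=1$ under \eqref{K}. We look for a domain $\Omega$ that contains $0$ and the spectrum of $S$, and for a function $\chi$ such that $\chi$ and $\chi R/\phi$ are holomorphic near $\overline\Omega$ and
\begin{equation}\label{mult}
 \chi(0)=1,\qquad
 |\chi(z)|+\Big|\frac{\chi(z)R(z)}{\phi(z)}\Big|\le C\Big(1+\frac{|z|}\epsilon\Big)^{-2}
 \quad\text{on }\overline\Omega .
\end{equation}
Note that $1/\phi$ is a fixed polynomial of degree $m$ and that the finite poles of $R$ lie in $(-\infty,-1]$.

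\begin{lemma}\label{lem:half}
Under \eqref{K}, such a $\chi$ exists for $\Omega=\{\re z>-a/2\}$.
\end{lemma}
\begin{proof}
The function
\[
 \chi(z):=\overline{g(a+\bar z)}\,\Big(1+\frac za\Big)^{-m-3}
\]
is holomorphic for $\re z>-a$, and $\chi(0)=1$. For $z\in\overline\Omega$, the point $\alpha=a+\bar z$ has real part at least $a/2$, so $\|E_\alpha\|\le C(1+|z|)$ by \eqref{K}. Thus \eqref{g1} gives $|\chi(z)|\le C(1+|z|)^{-2}$.

On $\partial\Omega$ we have $\alpha=-z$, and $|1-\alpha/\alpha_n|\ge\frac12$ because $a\le1\le\alpha_n$. By \eqref{g2}, the function $(1+z/a)^2\chi R/\phi$ is therefore bounded by $C$ on $\partial\Omega$. It is holomorphic near $\overline\Omega$ and grows at most polynomially in $\Omega$. By the Phragm\'en--Lindel\"of principle, it has the same bound in $\Omega$.
\end{proof}

\subsection{A multiplier in a sector}
Under \eqref{S} the reflection is not available. We instead bound $R$ pointwise and then use its degree. We need the following form of Harnack's inequality.

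\begin{lemma}\label{lem:harnack}
Let $u$ be holomorphic in the unit disc with $|u|\le1$ and $u(0)\ne0$. For $0<\varrho<1$ and $|w|<1$,
\[
 \frac1{2\pi}\int_0^{2\pi}-\log\Big|u\Big(\frac{w+\varrho e^{it}}{1+\bar w\varrho e^{it}}\Big)\Big|\,dt
 \le\frac{C_\varrho}{1-|w|}\log\frac1{|u(0)|}.
\]
\end{lemma}
\begin{proof}
Factor $u$ into a Blaschke product and a zero-free function bounded by $1$. Both sides are additive over the factors. For the zero-free factor, use the mean value property and Harnack's inequality. For the factor with zero $w_j$, Jensen's formula shows that the left-hand side equals $-\log\max\{\varrho,d_j\}$, where $d_j=|w-w_j|/|1-\bar w_jw|$. This is at most $C_\varrho(1-d_j^2)$, and
\[
 1-d_j^2=\frac{(1-|w|^2)(1-|w_j|^2)}{|1-\bar w_jw|^2}\le\frac4{1-|w|}\log\frac1{|w_j|}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sector}
Under \eqref{S}, a function $\chi$ as in \eqref{mult} exists for
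\[
 \Omega=\{|\arg z|<\pi-\vartheta\}\cup\{|z|<\epsilon/2\}.
\]
\end{lemma}
\begin{proof}
Choose $\vartheta'\in(\vartheta,\pi/2)$, depending only on $M$ and $\vartheta$, such that $\|E_\alpha\|\le2M$ on $\Sigma:=\{|\arg\alpha|<\vartheta'\}$. Define $\gamma:=\pi/(2\vartheta')$ and $1/k:=b+1/\gamma$. Then $1/k>2-2\vartheta/\pi$, and so
\begin{equation}\label{kk}
 k(\pi-\vartheta)<\frac\pi2,\qquad k<1<\gamma .
\end{equation}

\emph{Step 1: a bound that does not depend on $n$.} For $0<t\le1$, let $\Gamma_t$ be the boundary of $\{|\arg\alpha|\le\vartheta,\ |\alpha|\ge t/2\}$. The map $\Psi(\alpha)=(\alpha^\gamma-a^\gamma)/(\alpha^\gamma+a^\gamma)$ sends $\Sigma$ conformally onto the unit disc, and $(1-|\Psi(\alpha_0)|)^{-1}\le C|\alpha_0|^\gamma$ for $\alpha_0\in\Gamma_1$. By \eqref{g1}, for small $c$ the function $u$ defined by
\[
 u(\Psi(\alpha))=c\,g(\alpha)(1+\alpha)^{-m}
\]
satisfies $|u|\le1$, and $|u(0)|\ge c2^{-m}$.

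Let $D$ be the preimage under $\Psi$ of the closed pseudohyperbolic disc with center $\Psi(\alpha_0)$ and radius $\varrho$. Dilations are automorphisms of $\Sigma$, and $|\arg\alpha_0|\le\vartheta<\vartheta'$. Hence $\sup_D|\alpha/\alpha_0-1|\to0$ as $\varrho\to0$, uniformly in $\alpha_0\in\Gamma_1$. Fix $\varrho$ so small that each $\alpha\in D$ satisfies $|\arg\alpha|\ge\vartheta/2$ or $|\alpha|\le3/4$. Then $|1-\alpha/\alpha_j|\ge c$ on $D$ for all $j\le n$. Thus $R(-\alpha)$ is holomorphic near $D$, and $|R(-\alpha)|\le C/|u(\Psi(\alpha))|$ on $D$ by \eqref{g2}. The submean value inequality for $\log|R|$ and Lemma~\ref{lem:harnack} now give
\[
 \log|R(-\alpha_0)|\le C|\alpha_0|^\gamma,\qquad\alpha_0\in\Gamma_1 .
\]
Assumption \eqref{H} remains true if $\beta=1$ is replaced by any $t\le1$. After rescaling, the same argument gives $\log|R(-\alpha)|\le C|\alpha/t|^\gamma$ on $\Gamma_t$. We use this on the circular part of each $\Gamma_t$ and obtain
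\begin{equation}\label{order}
 \log|R(z)|\le C(1+|z|^\gamma)
\end{equation}
on the two rays $|\arg(-z)|=\vartheta$ and on the set $\{|\arg(-z)|\le\vartheta,\ |z|\le\frac12\}$.

\emph{Step 2: use of the degree.} Let $t_n:=n^{1/\gamma}$ and consider one of the two rays. On its segment $|z|\le t_n$, the polynomial $RQ_n\in\PS^n$ is bounded by $e^{Cn}Q_n(t_n)$, by \eqref{order}. Chebyshev's bound for the growth of a polynomial outside a segment gives
\[
 |R(z)Q_n(z)|\le(4|z|/t_n)^ne^{Cn}Q_n(t_n)
\]
on the rest of the ray. There we also have $|Q_n(z)|\ge\sin^n(\vartheta/2)\,Q_n(t_n)$, because $|1-ve^{i\vartheta}|\ge(1+v)\sin(\vartheta/2)$ for $v\ge0$. Hence
\[
 \log|R(z)|\le n\big(C+\log(|z|/t_n)\big)\le Cn(|z|/t_n)^k\qquad\text{for } |z|\ge t_n .
\]
For $|z|\le t_n$ we use \eqref{order} and $|z|^\gamma=n(|z|/t_n)^\gamma\le n(|z|/t_n)^k$. Since $nt_n^{-k}=\epsilon^{-k}$, we conclude that
\begin{equation}\label{Rk}
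 \log|R(z)|\le C+C(|z|/\epsilon)^k\qquad\text{on }\partial\Omega .
\end{equation}

\emph{Step 3: the multiplier.} Let $\chi(z):=\exp\big(K-K(1+z/\epsilon)^k\big)$ with $K>0$. On $\overline\Omega$ we have $|\arg(1+z/\epsilon)|\le\pi-\vartheta$ and $|1+z/\epsilon|\ge c(1+|z|/\epsilon)$. So \eqref{kk} implies
\[
 |\chi(z)|\le\exp\big(K-cK(|z|/\epsilon)^k\big),
\]
with $c$ independent of $K$. Choose $K$ such that $cK$ exceeds the constant in \eqref{Rk} by $1$. As $|1/\phi(z)|\le C(1+|z|/\epsilon)^m$, the functions $(1+z/\epsilon)^2\chi$ and $(1+z/\epsilon)^2\chi R/\phi$ are bounded by $C$ on $\partial\Omega$. They tend to zero at infinity in $\overline\Omega$, and the maximum principle gives \eqref{mult}.
\end{proof}

\subsection{Comparison with the iterated method}
We can now show that an aggregate differs from the iterated solution only by a propagated data error.

\begin{proposition}\label{prop:comp}
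Assume \eqref{K} or \eqref{S}, and let \eqref{H} hold. Then there is an $e\in Y$ with
\[
 x-\bar x_\beta=G_{\beta n^{-b}}\,e,\qquad\|e\|\le Cd .
\]
\end{proposition}
\begin{proof}
Normalize $\beta=d=1$, and take $\Omega$ and $\chi$ from Lemma~\ref{lem:half} or~\ref{lem:sector}. In both cases $\Omega$ contains $0$ and the spectrum of $S$, and
\begin{equation}\label{bdry}
 |\zeta|\ge c\epsilon,\quad \|(\zeta-S)^{-1}\|\le\frac C\epsilon\quad\text{on }\partial\Omega,
 \qquad\int_{\partial\Omega}\Big(1+\frac{|\zeta|}\epsilon\Big)^{-2}|d\zeta|\le C\epsilon .
\end{equation}
Let $\chi_1:=\chi$ and $\chi_2:=\chi R/\phi$. Both equal $1$ at the origin, so
\[
 v_j(z):=(z+\epsilon)\frac{1-\chi_j(z)}z,\qquad j=1,2,
\]
is holomorphic in $\Omega$. The decay in \eqref{mult} allows us to apply Cauchy's formula for $\chi_j$ on $\partial\Omega$, at the points $z$ and $0$. It yields
\[
 v_j(z)=1-\frac1{2\pi i}\int_{\partial\Omega}\Big(1+\frac\epsilon\zeta\Big)\frac{\chi_j(\zeta)}{\zeta-z}\,d\zeta .
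\]
The integral converges locally uniformly in $\Omega$, so we may substitute $S$ for $z$ in the holomorphic functional calculus. Then \eqref{mult} and \eqref{bdry} give $\|v_j(S)\|\le C$.

Since $\chi_2\phi=\chi_1R$, we have $(z+\epsilon)(\phi-R)/z=v_2\phi-v_1R$ near the spectrum. By \eqref{rep},
\[
 x-\bar x_1=B\,\frac{\phi-R}z(S)\,\yd=G_\epsilon\big(v_2(S)\phi(S)\yd-v_1(S)r\big).
\]
Both $\phi(S)\yd$ and $r$ have norm at most $1$.
\end{proof}

\section{Estimates for the discrepancy principle}
\begin{lemma}\label{lem:stop}
For every sequence $\alpha_j\in(0,\infty]$ and every $\tau>M_0$, the index $n_*$ is finite.
\end{lemma}
\begin{proof}
Let $V$ be the closure of $\bigcup_nA\RS^n$. Since $\|\yd-Ax_\alpha^\delta\|\le M_0\delta+L\alpha^s\|\xd\|$, it suffices to show that $Ax_\alpha^\delta\in V$ for arbitrarily small $\alpha$. This is clear if $\inf_j\alpha_j=0$.

Otherwise, let $h\in Y^*$ vanish on $V$. The function $h(S(S+\alpha)^{-1}\yd)$ is holomorphic near $(0,\infty]$ on the Riemann sphere. It vanishes at each $\alpha_j$, at least with the multiplicity with which this value occurs in the sequence. All $\alpha_j$ lie in a compact subset of $(0,\infty]$, so the function vanishes for all $\alpha>0$. By the Hahn--Banach theorem, $Ax_\alpha^\delta\in V$ for all $\alpha>0$.
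\end{proof}

\subsection{The main convergence result}
We say that the parameters \emph{fall at most geometrically} if, for some $q\in(0,1)$,
\begin{equation}\label{P}
 \alpha_j\ge q\min\{1,\alpha_1,\dots,\alpha_{j-1}\}\qquad\text{for all } j\ge1 .
\end{equation}
This includes geometric sequences and all sequences with a positive lower bound. It is not affected by inserting the value $\infty$.

\begin{theorem}\label{thm:main}
Let $X,Y$ be Banach spaces. Assume \eqref{stab} and either \eqref{K} or \eqref{S}, and let $b$ be given by \eqref{defb}. Let $\tau>M_0$ and $l\ge1$, and let $x_*$ be a stopped aggregate. Then
\begin{equation}\label{oracle}
 \|x_*-\xd\|\le C(1+n_*)^{sb}\big(\omega_l(\beta_0)+\delta\beta_0^{-s}\big)
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(i)] the parameters are arbitrary, and $\beta_0>0$ satisfies $\beta_0\le\alpha_j$ for all $j\le n_*$;
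\item[(ii)] the parameters satisfy \eqref{P}, and $0<\beta_0\le1$.
\end{enumerate}
Under \eqref{K} the factor $(1+n_*)^{sb}$ equals $1$. If $\alpha_j=q^j$, then moreover
\begin{equation}\label{steps}
 n_*\le C\log\big(2+\|\xd\|/\delta\big).
\end{equation}
The constants depend only on $M_0,M,L,s,\tau,l$ and, where these occur, on $\vartheta$ and $q$.
\end{theorem}
\begin{proof}
Choose $\kappa$ so large that $\Lambda M_0<\tau$, and define $\eta$ by $\Lambda M_0=(1-2\eta)\tau$. Put
\[
 D:=\omega_l(\beta_0)+\delta\beta_0^{-s},\qquad
 \beta_1^s:=\min\Big\{1,\frac{\eta\tau}{C_0}\Big\}\frac\delta D .
\]
Then $\beta_1\le\beta_0$, and \eqref{iterres} shows that
\begin{equation}\label{small}
 \|\phi(S)\yd\|\le(1-\eta)\tau\delta
 \qquad\text{for all separated } a_1,\dots,a_m\text{ with } a_1\le\beta_1 .
\end{equation}
Set $\beta:=\beta_1$ in case (i) and $\beta:=(q/\kappa)^m\beta_1$ in case (ii). We claim that
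\begin{equation}\label{low}
 \alpha_j\ge\beta\qquad\text{for all } j\le n_* .
\end{equation}

In case (i) this is clear. In case (ii), select from $\alpha_1,\dots,\alpha_{n_*}$ the first parameter $a_1$ that is smaller than $\beta_1$, then the first parameter $a_2$ that is smaller than $a_1/\kappa$, and so on, up to $a_m$ at most. By \eqref{P}, $a_1\ge q\beta_1$ and $a_{i+1}\ge qa_i/\kappa$. If the selection ends before $a_m$, then \eqref{low} follows. If it reaches $a_m=\alpha_j$, then the iterated solution for $a_1,\dots,a_m$ lies in $\RS^j$, and $\rho_j<\tau\delta$ by \eqref{small}. Hence $j=n_*$, the smallest parameter used is $a_m$, and \eqref{low} follows again.

In both cases $\delta\beta^{-s}\le CD$, so \eqref{itererr} gives $\|\bar x_\beta-\xd\|\le CD$. If $n_*=0$, then $x_*=0$ and $\|\yd\|<\tau\delta$, which gives $\|x_*-\bar x_\beta\|\le C\delta\beta^{-s}\le CD$. If $n_*\ge1$, then \eqref{small}, \eqref{low}, and Definition~\ref{def:stop} show that \eqref{H} holds with $n=n_*$, $x=x_*$, and $d=\tau\delta$. By Proposition~\ref{prop:comp} and \eqref{stab},
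\[
 \|x_*-\bar x_\beta\|\le C\delta\,(\beta n_*^{-b})^{-s}\le Cn_*^{sb}D .
\]
This proves \eqref{oracle}.

For $\alpha_j=q^j$, take $\beta_0=1$. Then $D\le C\|\xd\|+\delta$, and \eqref{low} gives $q^{n_*}\ge c(\delta/D)^{1/s}$. This proves \eqref{steps}.
\end{proof}

\begin{corollary}\label{cor:rates}
Assume \eqref{stab} and $\tau>M_0$, and let $x_*$ be a stopped aggregate.
\begin{enumerate}
\item[(a)] Under \eqref{K} and \eqref{P}, $x_*\to\xd$ as $\delta\to0$ for every $\xd\in\overline{\operatorname{ran}T}$.
\item[(b)] Let \eqref{K} hold and let $\xd=T^\mu w$ with $\mu>0$ and $\delta\le\|w\|$. Suppose that the parameters satisfy either \eqref{P} or $\alpha_j\ge c_0(\delta/\|w\|)^{1/(\mu+s)}$ with a fixed $c_0>0$. Then
\[
 \|x_*-\xd\|\le C\|w\|^{\frac s{\mu+s}}\delta^{\frac\mu{\mu+s}} .
\]
\item[(c)] Let \eqref{S} hold, let $\alpha_j=q^j$, and let $\xd$ and $\delta$ be as in (b). Then
\[
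 \|x_*-\xd\|\le C\|w\|^{\frac s{\mu+s}}\delta^{\frac\mu{\mu+s}}
 \big(\log(2+\|\xd\|/\delta)\big)^{s(2-4\vartheta/\pi)} .
\]
With the exponent $2s$ on the logarithm, this holds under \eqref{stab} alone.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\beta_0=\delta^{1/(2s)}$ in \eqref{oracle}. For (b) and (c), take $l\ge\mu$ and use \eqref{source} with $\beta_0=(\delta/\|w\|)^{1/(\mu+s)}$. Under the second alternative in (b), take $c_0$ times this value and use case (i).
\end{proof}

\begin{remark}
In the setting of Example~\ref{ex:hilbert}, the second alternative in (b) is the statement conjectured in \cite{Ki}. It holds for the aggregation method and for RatCG, for every $\tau>1$. The first alternative shows that no lower bound involving $\mu$ is needed on a geometric grid. Since the estimates hold for each fixed $\yd$ with uniform constants, the parameters may also be chosen from the data.
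\end{remark}

\subsection{White noise}
The freedom to choose the data norm is useful even for classical Tikhonov regularization. Let $A$ be a compact operator between real Hilbert spaces with singular system $(\sigma_j,u_j,v_j)$, where $0<\sigma_j\le Cj^{-p}$ and $p>\frac12$. We observe the sequence
\[
 y_j^\delta=\sigma_j\langle\xd,v_j\rangle+\varepsilon\xi_j
\]
with independent standard Gaussian variables $\xi_j$. Let $s:=\frac12+\frac1{4p}<1$ and $By:=\sum_j\sigma_jy_jv_j$. We take for $Y$ the Banach space of sequences with
\begin{equation}\label{weak}
 \|y\|_Y:=\sup_{k\in\mathbb N_0}2^{-ks}\big\|(A^*A+2^{-k})^{-1}By\big\|<\infty .
\end{equation}
Then \eqref{tik} gives the usual Tikhonov solutions.

\begin{corollary}\label{cor:white}
For every $\pi_0\in(0,1)$ there is a constant $K$, depending only on $A$, $p$, and $\pi_0$, with the following property. Aggregate in the norm \eqref{weak} with $\delta=K\varepsilon$, $\tau>1$, and parameters satisfying \eqref{P}. With probability at least $1-\pi_0$,
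\[
 \|x_*-\xd\|\le C_\mu\,\varepsilon^{\frac{4p\mu}{4p\mu+2p+1}}
\]
for all $\mu>0$, all $\xd=(A^*A)^\mu w$ with $\|w\|\le1$, and all $\varepsilon\le1/K$.
\end{corollary}
\begin{proof}
The norm of a diagonal operator on $Y$ is at most the supremum of the moduli of its entries. Thus $M_0=1$ and \eqref{K} holds. Clearly $A:X\to Y$ and $B:Y\to X$ are bounded, and $\|G_\alpha A\|\le1$. For $\alpha\le1$, comparison with the point $2^{-k}\in[\alpha,2\alpha)$ gives $\|G_\alpha\|\le2\alpha^{-s}$, and for $\alpha>1$ we have $\|G_\alpha\|\le\|B\|\alpha^{-s}$. Moreover,
\[
 \|E_\alpha A\|\le\sup_{a,t>0}a^s\frac t{t+a}\,\frac\alpha{t+\alpha}
 \le\sup_{a>0}a^s\min\{1,\alpha/a\}=\alpha^s .
\]
So \eqref{stab} holds.

For $a\le1$ we have $\mathbb E\|G_a\xi\|^2\le\sum_j\min\{a^{-1},\sigma_j^2a^{-2}\}\le C_A^2a^{-2s}$. The map $\xi\mapsto a^s\|G_a\xi\|$ has Lipschitz constant at most $\frac12a^{1/(4p)}$ with respect to the $\ell^2$-norm. Gaussian concentration therefore gives
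\[
 \mathbb P\big(\|\xi\|_Y>C_A+t\big)\le\sum_{k\ge0}\exp\big(-2t^2\,2^{k/(2p)}\big).
\]
Choose $t$ such that this sum is at most $\pi_0$, and let $K=C_A+t$. On the event $\|\xi\|_Y\le K$, apply Theorem~\ref{thm:main}(ii) and \eqref{source} with $\beta_0=\delta^{1/(\mu+s)}$.
\end{proof}
For $\sigma_j\asymp j^{-p}$ this is the minimax rate \cite{Cav}. The procedure does not use $\mu$, and no logarithmic factor appears.

\subsection{Sharpness}
The half-plane in \eqref{K} cannot be replaced by any smaller sector, and the exponent in Corollary~\ref{cor:rates}(c) is the best possible.

\begin{theorem}\label{thm:sharp}
Let $0<\vartheta<\pi/2$, $0<b'<2-4\vartheta/\pi$, $0<s\le1$, and $0<q<1$. There are a Hilbert space $X=Y$, a compact injective operator $A$, and a bounded operator $B$, with $B=I$ if $s=1$, that satisfy \eqref{stab} and \eqref{S} and have the following property. For all $\mu>0$ and $\tau>M_0$ there is a sequence of noise levels $\delta\to0$, each with a solution $\xd=T^\mu w$, $\|w\|\le1$, and data satisfying $\|\yd-A\xd\|\le\delta$, such that for $\alpha_j=q^j$ the minimizer $x_*$ of the residual over $\RS^{n_*}$ obeys
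\[
 \|x_*-\xd\|\ge c\,\delta^{\frac\mu{\mu+s}}|\log\delta|^{sb'}
\]
with $c>0$ independent of $\delta$.
\end{theorem}
The proof is given in the appendix.

\section{Conclusion}
Under the standard stability bounds and the Kreiss condition, aggregation with the discrepancy principle regularizes without saturation in every Banach space, provided that $\tau>M_0$ and that the parameters fall at most geometrically. The decisive property is the stability of the regularization path in a complex half-plane, which in the classical setting comes from selfadjointness. In a smaller sector and with geometric parameters, the worst-case loss is a power of $|\log\delta|$, whose best exponent is determined by Theorems~\ref{thm:main} and~\ref{thm:sharp}. We do not claim that \eqref{K} is necessary for each individual operator. Our argument uses the rational structure of the search spaces, so it does not cover inexactly computed Tikhonov solutions or nonlinear forward operators.

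\appendix
\section{Proof of the lower bound}
We construct matrices for which the residual stays large until the search space is the whole space, so that the last step inverts the noise.

Choose $\nu\in(1,2)$ and $\gamma>1$ with
\[
 \nu<2-\frac{2\vartheta}\pi,\qquad \frac1\gamma>2-\nu,\qquad \nu-\frac1\gamma>b' .
\]
This is possible by taking the first two inequalities close to equality. Fix an angle $\theta$ with $\pi-\nu\pi/2<\theta<\pi/(2\gamma)$ and an integer $J$ with $\gamma<J<2\gamma$. Then $J\theta<\pi$. For $N\ge1$, let $n:=JN$ and
\[
 P_N(z):=\prod_{j=1}^N\big(1+(-z)^Jj^{-J/\gamma}\big).
\]
These are partial products of a classical canonical product $P_\infty$ of order $\gamma$; see \cite{Levin}. The zeros $z_1,\dots,z_n$ of $P_N$ are simple and satisfy $1\le|z_k|\le N^{1/\gamma}$ and $|\arg z_k|\le\pi-\pi/J<\pi-\theta$. Let $\Gamma$ be the positively oriented boundary of the sector $|\arg z|<\pi-\theta$. All constants below are independent of $N$.

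\begin{lemma}\label{lem:prod}
On $\Gamma$ we have $\big|\frac1{1+z}-\frac1{P_N(z)}\big|\le C\min\{|z|,|z|^{-1}\}$.
\end{lemma}
\begin{proof}
For $z=-te^{\pm i\theta}$, the $j$th factor has modulus $|1+v_je^{iJ\theta}|$ with $v_j=(j/t^\gamma)^{-J/\gamma}$. This modulus is at least $1$ exactly if $v_j\ge-2\cos J\theta$. Since $v_j$ decreases in $j$, the factors of modulus at least $1$ come first. Hence $|P_N(z)|\ge\min\{|P_1(z)|,|P_\infty(z)|\}$.

As $t\to\infty$, the Riemann sums $t^{-\gamma}\log|P_\infty(z)|$ converge to
\[
 \int_0^\infty\log\big|1+v^{-J/\gamma}e^{iJ\theta}\big|\,dv=\frac{\pi\cos\gamma\theta}{\sin(\pi\gamma/J)}>0,
\]
because the integrand is continuous, integrable, and monotone near $0$ and near $\infty$. Neither $P_1$ nor $P_\infty$ vanishes on $\Gamma$. It follows that $|P_N(z)|\ge c(1+|z|)^J$ on $\Gamma$. Finally, $|P_N(z)-1|\le C|z|^J$ for $|z|\le1$, since $J>\gamma$. These two bounds give the claim.
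\end{proof}

We use the model operators of Sarason \cite{Sar}. Let $H^2$ be the Hardy space of the half-plane $\re\zeta>0$, normalized so that $\|1/(\zeta+t)\|^2=1/(2t)$ for $t>0$. Then
\begin{equation}\label{point}
 |v(\zeta)|\le\|v\|/\sqrt{2\re\zeta}.
\end{equation}
The points $\zeta_k:=z_k^{1/\nu}$ satisfy $|\arg\zeta_k|\le(\pi-\theta)/\nu<\pi/2$. Set
\[
 \Theta(\zeta):=\prod_{k=1}^n\frac{\zeta-\zeta_k}{\zeta+\bar\zeta_k},\qquad X_N:=H^2/\Theta H^2 .
\]
This is a Hilbert space of dimension $n$, and a class $[v]$ is determined by the values $v(\zeta_k)$. Let $S_N$ multiply the $k$th value by $z_k$. If $u$ is bounded and holomorphic for $|\arg z|<\nu\pi/2$, then $u(S_N)[v]=[u(\zeta^\nu)v]$, and so
\begin{equation}\label{calc}
 \|u(S_N)\|\le\sup\{|u(z)|:|\arg z|<\nu\pi/2\}.
\end{equation}
We also have $S_N[v]=[\zeta^\nu(1-\Theta)^2v]$. Here $|1-\Theta|\le2$ in the half-plane, and $|1-\Theta(\zeta)|\le4nN/|\zeta|$ for $|\zeta|\ge2N$, since $|\zeta_k|\le N$. Therefore
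\begin{equation}\label{normS}
 \|S_N\|\le16n^4 .
\end{equation}

For $\varepsilon\in(0,1)$ and $\sigma:=N^{-b'/\nu}$, define
\[
 \psi(\zeta):=\frac1{1+\zeta}+\varepsilon\frac{\sqrt\sigma}{\sigma+\zeta}.
\]
Then $\|\psi\|\le2$. For $\re\zeta>0$ the two summands lie in the same quadrant, so $|\psi(\zeta)|\ge1/|1+\zeta|$.

\begin{lemma}\label{lem:model}
There is a $c_1>0$, independent of $N$ and $\varepsilon$, such that
\begin{equation}\label{stag}
 \|p(S_N)[\psi]\|\ge c_1\qquad\text{for all } p\in\PS^{n-1}\text{ with } p(0)=1 .
\end{equation}
For fixed $\varepsilon$ and all sufficiently large $N$,
\begin{equation}\label{blow}
 \|S_N^{-s}[\psi]\|\ge\tfrac\varepsilon2N^{sb'} .
\end{equation}
\end{lemma}
\begin{proof}
Let $v\in H^2$ represent $p(S_N)[\psi]$, and put $u(z):=(v/\psi)(z^{1/\nu})$. Then $u(z_k)=p(z_k)$. By \eqref{point},
\[
 |u(z)|\le C\|v\|\big(|z|^{-1/(2\nu)}+|z|^{1/(2\nu)}\big)\qquad\text{for }|\arg z|\le\pi-\theta .
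\]
The residues of $p/(zP_N)$ sum to zero because $\deg p<n$. Hence
\[
 1=-\sum_{k=1}^n\frac{u(z_k)}{z_kP_N'(z_k)}
 =\frac1{2\pi i}\int_\Gamma\frac{u(z)}z\Big(\frac1{1+z}-\frac1{P_N(z)}\Big)dz .
\]
The second equality is the residue theorem. Circular arcs near $0$ and $\infty$ do not contribute in the limit, since the bracket is $O(|z|)$ and $O(|z|^{-1})$ there, respectively. By Lemma~\ref{lem:prod}, the integral has modulus at most $C\|v\|$. This proves \eqref{stag}.

Now let $v$ represent $S_N^{-s}[\psi]$. The function $(\psi-\zeta^{\nu s}v)/(1+\zeta)^2$ has $H^2$-norm at most $2+\|v\|$ and vanishes at all $\zeta_k$, so it lies in $\Theta H^2$. We evaluate it at $\zeta=\sigma$ and use \eqref{point} and $\psi(\sigma)\ge\varepsilon/(2\sqrt\sigma)$. This gives
\begin{equation}\label{eval}
 \frac\varepsilon{\sqrt2}\le N^{-sb'}\|v\|+4|\Theta(\sigma)|\,(2+\|v\|).
\end{equation}
Since $\sigma\le1\le|\zeta_k|\le N^{1/(\gamma\nu)}$ and $\re\zeta_k\ge c|\zeta_k|$,
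\[
 |\Theta(\sigma)|^2=\prod_{k=1}^n\Big(1-\frac{4\sigma\re\zeta_k}{|\sigma+\zeta_k|^2}\Big)
 \le\exp\big(-cN^{(\nu-1/\gamma-b')/\nu}\big).
\]
This decays faster than any power of $N$, and \eqref{blow} follows from \eqref{eval}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
With $t_N:=q^n/(16n^5)$, define
\[
 X=Y:=\bigoplus_NX_N,\qquad S:=\bigoplus_Nt_NS_N,\qquad A:=S^s,\qquad B:=S^{1-s}.
\]
By \eqref{normS}, $\|t_NS_N\|\le q^n/n$. The estimate \eqref{calc} holds for $t_NS_N$ as well. As $\nu\pi/2<\pi-\vartheta$, it yields \eqref{stab} and \eqref{S}. It also yields $\|(t_NS_N)^r\|\le C\|t_NS_N\|^r$ for $0\le r\le1$. So $B$ is bounded, $A$ is compact and injective, and $T=S$.

Given $\mu$ and $\tau$, fix $\varepsilon\in(0,1)$ with $6\tau\varepsilon<c_1$ and an integer $k\ge\mu+1$. By dominated convergence, there is a $t>0$ such that
\[
 \Big\|\Big(1-\Big(\frac{\zeta^\nu}{\zeta^\nu+t}\Big)^k\Big)\frac1{1+\zeta}\Big\|_{H^2}\le\varepsilon .
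\]
Let $w_N:=S_N^{k-\mu-s}(S_N+t)^{-k}[1/(1+\zeta)]$. Then $\|[\psi]-S_N^{\mu+s}w_N\|\le2\varepsilon$. By \eqref{calc}, both $\|w_N\|$ and $\|S_N^\mu w_N\|$ are bounded by a constant $C_1$. In the summand $X_N$ we take
\[
 w:=\frac{w_N}{C_1},\qquad\xd:=S^\mu w,\qquad
 \yd:=\frac{t_N^{\mu+s}}{C_1}[\psi],\qquad\delta:=\frac{2\varepsilon t_N^{\mu+s}}{C_1}.
\]
Then $\|w\|\le1$ and $\|\yd-A\xd\|\le\delta$, and all search spaces lie in $X_N$.

Since $\alpha_j\ge q^n$ for $j\le n$, we have $\|Q_{n-1}(t_NS_N)\|\le(1+1/n)^n<3$. So \eqref{rep} and \eqref{stag} give
\[
 \rho_{n-1}\ge\frac{c_1t_N^{\mu+s}}{3C_1}>\tau\delta .
\]
The eigenvalues of $S_N$ are distinct and nonzero, and $\psi$ vanishes at none of the points $\zeta_1,\dots,\zeta_n$. Therefore $\RS^n=X_N$. It follows that $n_*=n$ and $x_*=A^{-1}\yd$. By \eqref{blow}, for large $N$,
\[
 \|x_*-\xd\|\ge\frac{t_N^\mu}{C_1}\Big(\frac\varepsilon2N^{sb'}-C_1\Big)
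 \ge c\,\delta^{\frac\mu{\mu+s}}N^{sb'} .
\]
Finally, $\delta\to0$ as $N\to\infty$, and $|\log\delta|\le CN$.
\end{proof}

\end{document}
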